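\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{listings}
\newcommand{\E}{\mathbb{E}}
\newcommand{\coins}{\mathcal{C}}

\begin{document}
\title{Tight Cell-probe Bounds for Rank Search on Smooth Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The Interpolation Search Tree locates a key among $n$ stored keys in $O(\log\log n)$ expected time if the data come from a \emph{smooth} distribution. Its parallel-batched version applies this search to set-set operations, which have two operands: the stored set and the batch of requests. We ask which operand has to be smooth, and what the best search time is for a given amount of smoothness. We describe the smoothness of each operand by a concave modulus, and assume that keys and requests are independent and that the smaller modulus has slope bounded away from one. With $S$ cells of $w$ bits, the optimal expected cost of a static rank query is then $\Theta(1+T)$, where $T$ is the number of iterations of the smaller modulus that take $\log n$ down to $\log(Sw/n)$. For a sublinear modulus, the optimal number of probes is $(1+o(1))T\pm O(1)$. The main part is a lower bound for all randomized cell-probe data structures. In particular, with near-linear space and logarithmic words, the $O(\log\log n)$ bound is optimal on every class of Mehlhorn and Tsakalidis with parameter $\alpha>1/2$.

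\keywords{Data Structures \and Interpolation Search \and Smooth Distributions \and Cell-Probe Lower Bounds.}
\end{abstract}

\section{Introduction}

Finding the position of a key is the basic step of the operations on a \emph{sorted set}. A balanced search tree spends logarithmic time on it. The \emph{Interpolation Search Tree} (IST) of Mehlhorn and Tsakalidis~\cite{MT} needs only $O(\log\log n)$ expected time if the keys come from an unknown \emph{smooth} distribution.

This upper bound has been extended in several directions. Andersson and Mattsson~\cite{AM} introduced a scale of smoothness classes and obtained $o(\log\log n)$ time on the narrower ones. Kaporis et al.~\cite{Kap} widened the class with constant search time. Belazzougui et al.~\cite{BKS} and \v{C}un\'at~\cite{Cunat} reduced smooth inputs to a polynomial universe; the former obtained $O(\log\log\log n)$ time in $n^{1+1/\log\log n}$ space. There is also a concurrent IST~\cite{BPA}.

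To our knowledge, no matching lower bound has been published. The bound of Yao and Yao~\cite{YY} is for a sorted table without an index, and those of Croquevielle et al.~\cite{CSH} are for learned indexes of a prescribed form. P\u{a}tra\c{s}cu and Thorup~\cite{PT06,PT07} proved an $\Omega(\log\log n)$ bound for all near-linear-space structures on worst-case keys. However, their hard instances put all the keys of an interval into a tiny subinterval, which is exactly what smoothness forbids.

Aksenov, Kokorin, and Martsenyuk~\cite{AKM} use a parallel-batched IST for \texttt{Union}, \texttt{Intersection}, and \texttt{Difference}, with $O(m\log\log n)$ work for a batch of $m$ keys. These operations have two operands, and there is no reason for them to be equally smooth. Thus, we ask: \emph{given the smoothness of the set and the smoothness of the batch, what is the optimal cost of locating a key of the batch in the set?}

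We answer this question for independent operands and a static set. Only the smoother operand matters, and the other one may be arbitrary. The optimal cost is obtained by iterating the modulus of smoothness, and for sublinear moduli we also find the leading constant. The upper bound is a short analysis of classical recursive bucketing~\cite{Ehrlich,AM}. Our main contribution is the lower bound. It follows the probe elimination method of~\cite{PT06,PT07}, but on inputs that are smooth in every subinterval. It extends to dynamic sets with fast insertions and to batched traversals of the kind used in~\cite{AKM}.

Section~\ref{sec:prelim} gives the definitions and the model. Section~\ref{sec:tree} describes the data structure. In Section~\ref{sec:hard} we build the hard distribution, and in Section~\ref{sec:elim} we show how to eliminate a probe. Section~\ref{sec:results} states and proves the theorems, and Section~\ref{sec:concl} concludes.

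\section{Preliminaries}
\label{sec:prelim}

\subsection{Rank search}

The stored keys $Y=(y_1,\ldots,y_n)$ are drawn independently from a distribution $\mu$ on $[0,1)$. A \emph{request} $x$ is drawn from a distribution $\nu$, independently of $Y$. Keys and requests are represented by their first $w$ bits. The operation \texttt{Rank(x)} returns the number of stored keys that are at most $x$ in this representation.

A predecessor query gives the rank after one lookup in a static hash table, so our lower bounds also hold for predecessor search, up to an additive constant. They do not concern membership alone, which hashing solves in constant time. All logarithms are binary.

\subsection{Smooth distributions}

\begin{definition}
\normalfont A \emph{modulus} is a concave nondecreasing function $\varphi$ on $[0,\infty)$ with $0\le\varphi(L)\le L$. Fix a constant $d>1$. A distribution $\mu$ is \emph{$\varphi$-smooth} if for all intervals $I\subseteq J\subseteq[0,1)$ with $|I|=2^{-L}|J|>0$,
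\[
\mu(I)\le d\cdot 2^{\varphi(L)-L}\,\mu(J).
\]
\end{definition}

That is, if we cut an interval into $2^L$ equal buckets, no bucket gets more than $d\,2^{\varphi(L)}$ times its fair share. For example:
\begin{itemize}
\item the uniform distribution is smooth with $\varphi=0$;
\item every distribution is smooth with $\varphi(L)=L$;
\item the class of~\cite{MT} with parameter $\alpha\in[\frac12,1)$ requires that each of $\lceil k^\alpha\rceil$ buckets has conditional probability $O(k^{-1/2})$. Up to the value of $d$, these are the smooth densities with $\varphi(L)=(1-\frac1{2\alpha})L$. Here $\alpha$ is the exponent in the size of the index of an IST node.
\end{itemize}

We assume that $\mu$ is $\varphi$-smooth and $\nu$ is $\psi$-smooth, and put
\[
\chi=\min(\varphi,\psi).
\]
This is again a modulus. Throughout the paper, $\chi(L)\le\theta L$ for a constant $\theta<1$. By concavity, $\chi$ is $\theta$-Lipschitz and $\chi(L)/L$ is nonincreasing.

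\subsection{Time complexity model}

In the \emph{cell-probe model}, a data structure occupies $S$ cells of $w$ bits. A query reads cells adaptively and pays only for these \emph{probes}. The construction and the queries may share random coins. Our lower bounds hold in this model, and our upper bound holds on the word RAM with multiplication.

We assume that $w\ge3\log n$ and $C_0n\le S\le n^2$, where $C_0$ is a sufficiently large absolute constant. Let $\chi^{(r)}$ be the $r$-th iterate of $\chi$. We define
\[
a=\log\frac{Sw}{n},\qquad T(\Lambda)=\min\{r\ge0:\chi^{(r)}(\Lambda)\le a\},\qquad T=T(\log n).
\]
Note that $T=O(\log\log n)$ and that $a\ge\log w$ tends to infinity. We always take $n$ sufficiently large. Hidden constants may depend on $d$ and $\theta$, but not on the moduli.

\subsection{Standard tools}

\textbf{Fusion trees~\cite{FW}.} One can store $k$ keys in $O(k)$ words and answer rank queries in $O(1+\log_w k)$ time.

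\textbf{Static dictionaries~\cite{FKS}.} One can store $k$ pairs of words in $O(k)$ words and find a pair by its first component with $O(1)$ probes.

\textbf{Short advice.} We use the following standard fact twice.

\begin{lemma}\label{lem:advice}
Let $U=(U_v)$ be a finite family of independent random variables, and let $Z$ take at most $2^B$ values. Let $V$ be independent of $(U,Z)$, with $\Pr[V=v]\le p$ for all $v$. Let $U'$ be a copy of $U$ independent of everything else. Then $(V,Z,U_V)$ and $(V,Z,U'_V)$ are at total variation distance at most $\sqrt{pB}$.
\end{lemma}
\begin{proof}
Independence gives $\sum_v \mathrm{I}(Z;U_v)\le \mathrm{I}(Z;U)\le B$, where $\mathrm{I}$ is mutual information. By the inequalities of Pinsker and Jensen, the distance is at most $\sum_v\Pr[V=v]\sqrt{\mathrm{I}(Z;U_v)}\le\sqrt{pB}$. \qed
\end{proof}

\section{Bucket Tree}
\label{sec:tree}

\subsection{Definition}

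The tree does not depend on the distributions or on their moduli. Each node is a dyadic interval, and the root is $[0,1)$. Consider a node $J$ with $k$ keys.
\begin{itemize}
\item If $k\le w^2$ or $|J|=2^{-w}$, then $J$ is a \emph{leaf}. It stores \texttt{Offset}, the number of keys to its left, and a fusion tree on its distinct keys with their ranks in $J$.
\item Otherwise, $J$ is an \emph{inner node} with $2^f$ children of equal length, where $f=\lfloor\log(kS/(2nw))\rfloor\ge1$. If the children would be shorter than $2^{-w}$, we lower $f$ so that their length is $2^{-w}$.
\end{itemize}
An inner node keeps an array \texttt{C} with one word per child. This word holds the type of the child, its value of $f$, and a pointer. For an empty leaf, it holds \texttt{Offset} instead of the pointer.

The arrays of one level take at most $S/(2w)$ cells, and at most $w$ levels contain inner nodes. Everything else takes $O(n)$ cells, which is at most $S/2$. Thus, the tree fits in $S$ cells.

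\subsection{Search}

The search (Listing~\ref{lst:rank}) makes one probe per level and $O(1)$ probes in the leaf.

\begin{lstlisting}[caption={Rank search in the bucket tree},captionpos=t,label={lst:rank}]
fun Rank(x):
    v := Root
    while v is inner:
        i := the next v.f bits of x
        v := v.C[i]
    return v.Offset + (rank of x in the leaf v)
\end{lstlisting}

Call a step from an inner node with $k$ keys \emph{good} if it leads to a leaf, or to a node with $k'$ keys such that
\begin{equation}\label{eq:good}
\log k'\le\chi(\log k)+2\log w
\quad\text{and}\quad
\log k'\le\log k-\tfrac{1-\theta}{3}\,a.
\end{equation}

\begin{lemma}\label{lem:step}
Given the nodes visited so far and their numbers of keys, the next step is good with probability at least $1-w^{-(1-\theta)/2}$. If $\chi=\psi$, this also holds for every fixed $Y$.
\end{lemma}
\begin{proof}
If $f$ was lowered, all children are leaves, so assume it was not. Under the conditioning, the $k$ keys of the current node $J$ and the request are independent, with distributions $\mu(\cdot\,|J)$ and $\nu(\cdot\,|J)$. Summing over the children $I$ of $J$,
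\[
\E k'=k\sum_I\mu(I|J)\,\nu(I|J)
\le k\min\Bigl\{\max_I\mu(I|J),\ \max_I\nu(I|J)\Bigr\}
\le kd\,2^{\chi(f)-f}.
\]
For a fixed $Y$ we still have $\E k'\le k\max_I\nu(I|J)$. By Markov's inequality, with the stated probability,
\[
\log k'\le\log k+\chi(f)-f+\log d+\tfrac{1-\theta}{2}\log w.
\]
Put $s=\log(S/n)$. Then $\log k+s-\log w-2\le f\le\log k+s$, so $\chi(f)\le\chi(\log k)+s$. This gives the first inequality in~\eqref{eq:good}. Since $k>w^2$, we have $f\ge a-2$, so $f-\chi(f)\ge(1-\theta)(a-2)$. Together with $\log w\le a$, this gives the second. \qed
\end{proof}

\section{A Hard Smooth Distribution}
\label{sec:hard}

We now build a random $\chi$-smooth density $\mu$, from which both the keys and the request are drawn. Each region of $[0,1)$ secretly chooses how many times its density is slightly perturbed. A request prefers the heavier side of each perturbation. Hence the secret determines, approximately, how many bits are needed to separate the request from the keys. The perturbations have random directions, so the request alone says nothing about the secret. We repeat this at many scales.

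\subsection{Construction}

Fix an integer constant $h\ge2$ and a number $0<\Lambda\le\log n$. The constant $\delta\in(0,\frac12]$ depends only on $d$ and is chosen in Lemma~\ref{lem:smooth}. Put
\[
\gamma=\frac{(1+\delta)\log(1+\delta)+(1-\delta)\log(1-\delta)}{4},\qquad
K=\frac{4000h}{\gamma},\qquad N=hn.
\]
Note that $0<\gamma<1$. The scales are $L_0=\Lambda/2$ and $L_{r+1}=\chi(L_r)/K$. Let $R$ be the largest index with $L_R\ge a$, or $0$ if there is none. In this section and the next, $R\ge1$. For $r<R$, put
\[
q_r=\Bigl\lfloor\frac{\chi(L_r)}{48h}\Bigr\rfloor,\qquad
g_r=\Bigl\lfloor\frac{L_r}{8hq_r}\Bigr\rfloor.
\]
Both fractions are at least $1$, so rounding loses at most a factor of two. Hence
\begin{equation}\label{eq:params}
\gamma q_r\ge36L_{r+1},\qquad g_r\ge\frac{L_r}{16hq_r}.
\end{equation}

From now on, a \emph{node} is an interval in the infinite $4$-ary tree with root $[0,1)$, where the children of a node are its quarters. We distribute the mass from the top down. There are two kinds of nodes:
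\begin{itemize}
\item a \emph{plain} node gives a quarter of its mass to each child;
\item a \emph{tilted} node splits its mass in proportions $(1,1+\delta,1-\delta,1)$ or $(1,1-\delta,1+\delta,1)$, according to its own independent fair coin.
\end{itemize}
Treating the two outer children alike is a classical device, as in Kahane's measure~\cite{Kahane}. It keeps the masses of neighbouring intervals comparable.

The \emph{load} of a node $u$ is $\lambda(u)=\log(N\mu(u))$. A step down from a plain node lowers the load by exactly $2$, and any step lowers it by an amount in $[1,3]$. An \emph{$r$-node} is the first node on a path with load at most $L_r$, so its load lies in $(L_r-3,L_r]$. An \emph{atom} is the first node on a path with load at most $0$.

\begin{definition}
\normalfont For $r<R$, every $r$-node $v$ draws an independent uniform \emph{secret} $b_v\in\{1,\ldots,h\}$. Its descendants at distances $g_r,2g_r,\ldots,b_vq_rg_r$ are tilted; we say that they belong to \emph{stage} $r$. Nodes that belong to no stage are plain.
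\end{definition}

A node of stage $r$ is at most $L_r/8$ steps below its $r$-node. Its load exceeds $5L_r/8-3>L_{r+1}$, so it lies strictly above the $(r+1)$-nodes. Thus, the construction is well defined. Note that:
\begin{itemize}
\item $\mu$ has a positive piecewise constant density and is uniform on each atom;
\item a path contains at most $L_r$ tilted nodes of stages $r$ and later, since their loads lie in $(1,L_r]$ and differ by at least $1$;
\item consequently, an atom of depth $e$ has $2e\le\log N+L_0+2\le w$, so the first $w$ bits of a point determine its atom.
\end{itemize}

We write $\Gamma_r$ for the random choices made strictly above the $r$-nodes, and $D_v$ for the choices made at and below $v$. Then $\Gamma_0$ is empty. The value of $\Gamma_r$ determines the $r$-nodes and their masses. Given $\Gamma_r$, the variables $D_v$ of the $r$-nodes are independent.

\subsection{Smoothness}

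\begin{lemma}\label{lem:sparse}
Any $e$ consecutive nodes of a path include at most $\chi(e)+3$ tilted nodes.
\end{lemma}
\begin{proof}
By~\eqref{eq:params} and concavity, the number of these nodes in one stage $r$ is at most
\[
\min\Bigl\{hq_r,\ 1+\frac e{g_r}\Bigr\}
\le1+\frac{\chi(L_r)}3\min\Bigl\{1,\frac e{L_r}\Bigr\}
\le1+\frac{\chi(e)}3.
\]
This suffices if at most two stages occur. Otherwise, let $r$ be the first one. Our nodes then include all nodes of stage $r+1$ on the path, and there are at least $q_{r+1}$ of those. So all later stages together contribute at most $L_{r+2}\le q_{r+1}\le1+\chi(e)/3$. \qed
\end{proof}

\begin{lemma}\label{lem:smooth}
If $\delta$ is small enough in terms of $d$, every outcome $\mu$ is $\chi$-smooth.
\end{lemma}
\begin{proof}
Let $z\ge2$ be an integer, $\zeta=8\cdot4^{-z}$, and $\eta=(1+\delta)/(1-\delta)$. The \emph{density} of a node $u$ is $\mu(u)/|u|$. One step changes it by a factor between $1/\eta$ and $1+\delta$. Take two adjacent nodes of equal depth. After leaving their lowest common ancestor, their paths use only outer children. Therefore, their densities differ by a factor of at most $\eta$.

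Let $I\subseteq J$ with $|I|=2^{-L}|J|$, and let $4^{-e-1}<|J|\le4^{-e}$. The interval $J$ meets one node of depth $e$ or two adjacent ones. Let $\rho$ be the largest of their densities. The nodes of depth $e+z$ inside $J$ have total length at least $(1-\zeta)|J|$. Hence
\[
\mu(J)\ge(1-\zeta)|J|\,\rho\,\eta^{-z-1}.
\]
Now let $4^{-e'-1}<|I|\le4^{-e'}$, so that $0\le e'-e\le L+1$. The nodes of depth $e'+z$ that meet $I$ have total length at most $(1+\zeta)|I|$. Each is reached from a node of depth $e$ that meets $J$. By Lemma~\ref{lem:sparse}, at most $\chi(L+z+1)+3\le\chi(L)+z+4$ of these steps are tilted. Hence
\[
\mu(I)\le(1+\zeta)|I|\,\rho\,2^{\chi(L)}\eta^{z+4}.
\]
It remains to choose $z$, and then $\delta$, so that $\frac{1+\zeta}{1-\zeta}\,\eta^{2z+5}\le d$. \qed
\end{proof}

\subsection{The path of a request}

The next two lemmas show that the secret is invisible in the request, but controls the depth at which the load runs out.

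\begin{lemma}\label{lem:uniform}
Fix $r<R$, $\Gamma_r$, and an $r$-node $v$. Draw $D_v$, and then draw $x$ from $\mu(\cdot\,|v)$. Then $x$ is uniform on $v$ and independent of $b_v$.
\end{lemma}
\begin{proof}
Fix $b_v$ and reveal the choices along the path of $x$. The choices above a node determine whether it is tilted. If it is, its coin is fresh. In both cases, each child comes next with probability $1/4$. \qed
\end{proof}

For $1\le j\le h$, the \emph{$j$-th checkpoints} of stage $r$ are the nodes lying
\[
e_j=\bigl\lceil\bigl(L_r+(j+\tfrac12)\gamma q_r\bigr)/2\bigr\rceil
\]
steps below an $r$-node. For each $j$ they partition $[0,1)$, and they depend only on $\Gamma_r$. Let $c_j(x)$ be the one that contains $x$.

A checkpoint is \emph{deep} if it lies at least $L_{r+1}$ steps below an $(r+1)$-node. This property is determined by $\Gamma_{r+1}$. A deep checkpoint has load at most $0$, so it is contained in an atom.

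\begin{lemma}\label{lem:check}
Let $r<R$. Draw $\mu$, draw $x$ from $\mu$, and let $b$ be the secret of the $r$-node of $x$. With probability $1-o(1)$, the checkpoint $c_b(x)$ is deep and $\lambda(c_j(x))\ge8L_{r+1}$ for all $j<b$.
\end{lemma}
\begin{proof}
Write $q=q_r$ and $\ell=L_{r+1}$. Let $v$ and $u$ be the $r$-node and the $(r+1)$-node of $x$, and let $e^*$ be the distance between them.

A tilted step multiplies the density by $1\pm\delta$ with probability $(1\pm\delta)/4$, and by $1$ otherwise. Let $\xi$ be the sum of the logarithms of these factors over stage $r$. Given $b$, it is a sum of $bq$ independent terms in $[-1,1]$ with mean $\gamma$. By Chebyshev's inequality, $|\xi-b\gamma q|\le\gamma q/4$ except with probability $16h/(\gamma^2q)$. This is $o(1)$ because $q\ge a$. Assume that the estimate holds.

For $bqg_r<e\le e^*$, the node of $x$ at distance $e$ from $v$ has load $\lambda(v)+\xi-2e$. Since $\lambda(u)\ge0$, we get $2e^*\le L_r+\xi$. By~\eqref{eq:params}, $2(e_b-e^*)\ge\gamma q/4\ge2\ell$, so $c_b(x)$ is deep. For $j<b$ we have $e_j\ge L_r/2>bqg_r$ and
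\[
\lambda(v)+\xi-2e_j\ge\gamma q/4-5\ge8\ell>\lambda(u).
\]
Thus $e_j<e^*$, and the left-hand side is the load of $c_j(x)$. \qed
\end{proof}

\section{Eliminating Probes}
\label{sec:elim}

As in~\cite{PT06,PT07}, we remove the first probe by publishing cells, while keeping the published information smaller than the number of independent subproblems. The idea of publishing both frequent cells and a random sample also comes from those papers. Here a round adds no error and saves almost a whole probe, which later gives the leading constant.

\subsection{Schemes with advice}

We draw $\mu$ as in Section~\ref{sec:hard}, and then draw $Y$ and $x$ from $\mu$. Let $F(x)$ be the number of keys to the left of the atom of $x$. Unlike the rank, $F$ is constant on each atom.

\begin{definition}
\normalfont An \emph{$r$-scheme} has coins $\coins$ that are independent of $(\mu,Y,x)$. From $(\coins,\mu,Y)$ it builds a memory of $S$ cells and an \emph{advice} string $Z$ of a fixed length at most $B_r=N2^{-2L_r}$. The query algorithm gets the real number $x$ and $(\coins,\Gamma_r,Z)$ for free, probes the memory, and outputs a number. The \emph{cost} is the expected number of probes. The \emph{error} is the probability that the output differs from $F(x)$.
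\end{definition}

Let $V$ be the $r$-node of $x$. Every $r$-node has mass at most $p=2^{L_r}/N$, and
\begin{equation}\label{eq:tv}
\sqrt{pB_r}=2^{-L_r/2}\le2^{-a/2}=o(1).
\end{equation}
All $o(1)$ terms in Lemmas~\ref{lem:check}--\ref{lem:elim} are uniform in $r$ and in the scheme.

\begin{lemma}\label{lem:need}
An $r$-scheme with error $\varepsilon$ makes at least one probe with probability at least $1-\varepsilon-o(1)$.
\end{lemma}
\begin{proof}
It suffices to show that a function of $(\coins,\Gamma_r,Z,x)$ equals $F(x)$ with probability $o(1)$. Condition on $\coins$, on $\mu$, and on the numbers $n_v$ of keys in the $r$-nodes. The multisets of keys in different $r$-nodes are then independent, and $x$ is independent of them and of $Z$. By Lemma~\ref{lem:advice} and~\eqref{eq:tv}, we change the probability by $o(1)$ if we redraw the keys of $V$ while keeping $Z$.

After that, given $Z$ and $x$, the value $F(x)$ is a constant plus a binomial variable with parameters $n_V$ and $\pi$. Here $\pi$ is the fraction of the mass of $V$ that lies to the left of the atom of $x$. Any single value has probability $O(1/\sqrt{1+n_V\pi(1-\pi)})$.

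Finally, given $\mu$ and $V$, the count $n_V$ is binomial with mean at least $2^{a-3}/h$, and $\pi$ is within $2^{3-a}$ of a uniform variable on $[0,1]$. So $n_V\pi(1-\pi)$ tends to infinity in probability. \qed
\end{proof}

\subsection{Removing the first probe}

\begin{lemma}\label{lem:elim}
Let $r<R$. If there is an $r$-scheme with error $\varepsilon$ and cost $t$, then there is an $(r+1)$-scheme with error $\varepsilon$ and cost at most $t-(1-\varepsilon-3/h)$.
\end{lemma}
\begin{proof}
Put $\ell=L_{r+1}$, $\kappa=2^{4\ell}$, and $M=\lceil hS/\kappa\rceil$. For fixed $(\coins,\Gamma_r,Z)$, let $A(y)$ be the first address that the old scheme probes on request $y$. We write $A(y)=\bot$ if it makes no probe; $\bot$ is not an address. For a checkpoint $c$ of stage $r$ and an address $i$, let $p_c(i)$ be the fraction of the length of $c$ on which $A=i$. Call $i$ \emph{heavy} for $c$ if $p_c(i)\ge1/\kappa$, and \emph{light} otherwise. Let $b=b_V$.

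\smallskip\noindent
\textbf{The first probe cannot aim at the secret.}
Let $j^*$ be the least $j$ such that $A(x)$ is heavy for $c_j(x)$, or $\infty$ if there is none. It is a function of $(\coins,\Gamma_r,Z,x)$.

Condition on $\coins$ and $\Gamma_r$. The masses of the $r$-nodes are now fixed, so $V$ is independent of $((D_v)_v,Z)$. The request is generated from $V$ and $D_V$. By Lemma~\ref{lem:advice} and~\eqref{eq:tv}, up to an $o(1)$ change in probability, we may generate $b$ and $x$ from a fresh copy of $D_V$. By Lemma~\ref{lem:uniform}, $b$ is then uniform and independent of $(Z,x)$. Therefore,
\begin{equation}\label{eq:aim}
\Pr[j^*=b]\le1/h+o(1).
\end{equation}

\smallskip\noindent
\textbf{The new advice.}
We keep the memory. We add to the coins an infinite sequence of independent pairs $(i_k,u_k)$, with $i_k$ a uniform address and $u_k$ uniform in $[0,1]$, and one more uniform real. The new advice consists of:
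\begin{enumerate}
\item the old advice $Z$;
\item the addresses and contents of the cells that are heavy for some checkpoint of load at least $8\ell$;
\item the contents of the cells $i_1,\ldots,i_M$.
\end{enumerate}
Recall that $w\le2^a\le2^\ell$ and $2^{4\ell}\le2^{L_r}\le N$. The first part has at most $N2^{-3\ell}$ bits. There are at most $hN2^{-8\ell}$ checkpoints of load at least $8\ell$, each with at most $\kappa$ heavy cells. At $2w$ bits per cell, the second part has at most $2hN2^{-3\ell}$ bits; we pad it to a fixed length with arbitrary cells. The third part has $Mw\le N2^a/\kappa+w\le2N2^{-3\ell}$ bits. The total is at most $(2h+3)N2^{-3\ell}\le B_{r+1}$.

\smallskip\noindent
\textbf{The new query.}
From $\Gamma_{r+1}$ the algorithm finds $b$ and $c=c_b(x)$, and checks whether $c$ is deep. From $(\coins,\Gamma_r,Z)$ it computes $A$ and $p_c$ without probes. If $c$ is deep and $A(x)$ is a light address for $c$, it replaces the request by rejection sampling with shared coins (see, e.g.,~\cite{Hol}):
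\begin{enumerate}
\item find the first $k$ such that $i_k$ is light for $c$ and $u_k<\kappa p_c(i_k)$;
\item use the extra real to draw $x^*$ uniformly from $\{y\in c:A(y)=i_k\}$.
\end{enumerate}
Otherwise, it sets $x^*=x$. It then runs the old algorithm on $x^*$, taking the first cell from the advice whenever it is there.

\smallskip\noindent
\textbf{The error.}
Fix $(\coins,\mu,Y)$, where $\coins$ are the old coins, and fix a deep $c=c_b(x)$. Since $c$ lies in an atom, $x$ is uniform on $c$. Let $P$ be the sum of $p_c(i)$ over the light addresses. We may assume $P>0$. Given that the request is replaced, $x$ is uniform on the part of $c$ with a light first address. The sampling returns a light address $i$ with probability $p_c(i)/P$, so $x^*$ is uniform on the same part.

Hence $(\coins,\mu,Y,x^*)$ has the same distribution as $(\coins,\mu,Y,x)$. Also, $F(x^*)=F(x)$. So the error is still $\varepsilon$, and the cost is $t$ minus the probability that the first cell is taken from the advice.

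\smallskip\noindent
\textbf{The saving.}
Each pair is accepted with probability $\kappa P/S$. So the probability that the request is replaced and $k>M$ is
\begin{equation}\label{eq:miss}
P\,(1-\kappa P/S)^M\le\frac{S}{\kappa M}\le\frac1h.
\end{equation}
Suppose that this does not happen, that $A(x)\ne\bot$, that $j^*\ne b$, and that the event of Lemma~\ref{lem:check} holds. There are two cases.
\begin{itemize}
\item $A(x)$ is light for $c_b(x)$. Then the request is replaced, and its first cell is in the third part of the advice.
\item $A(x)$ is heavy for $c_b(x)$. Then $x^*=x$ and $j^*<b$. The checkpoint $c_{j^*}(x)$ has load at least $8\ell$, so the first cell is in the second part.
\end{itemize}
By Lemmas~\ref{lem:check} and~\ref{lem:need}, together with~\eqref{eq:aim} and~\eqref{eq:miss}, we save a probe with probability at least $1-\varepsilon-2/h-o(1)\ge1-\varepsilon-3/h$. \qed
\end{proof}

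\section{Theoretical results}
\label{sec:results}

\subsection{The optimal search cost}

All statements use the assumptions of Section~\ref{sec:prelim}: keys and requests are independent, $\chi(L)\le\theta L$, $w\ge3\log n$, and $C_0n\le S\le n^2$.

\begin{theorem}\label{thm:upper}
The bucket tree uses at most $S$ cells and answers a rank query with at most $T+O(1)$ expected probes and in $O(1+T)$ expected time. If $\chi=\psi$, this holds for every fixed set of keys. If $\chi=\varphi$, it holds for every fixed request.
\end{theorem}
\begin{proof}
The number $k$ of keys in the current node never grows. Since $\chi$ is nondecreasing and $\theta$-Lipschitz, induction on the first inequality in~\eqref{eq:good} shows that after $i$ good steps we are in a leaf or
\[
\log k\le\chi^{(i)}(\log n)+\frac{2\log w}{1-\theta}.
\]
For $i=T$ this is at most $3a/(1-\theta)$. By the second inequality, $\lceil9/(1-\theta)^2\rceil$ more good steps reach a leaf. By Lemma~\ref{lem:step}, the expected number of steps is at most $(T+O(1))/(1-w^{-(1-\theta)/2})$. This is $T+O(1)$, because $T=O(\log w)$. A fixed request is a point mass, which is smooth with the modulus $L\mapsto L$. \qed
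\end{proof}

With a parallel loop, a batch of $m$ requests thus takes $O(m(1+T))$ expected work and $O(\log m+w)$ span.

For the lower bound, we also allow a \emph{cache}: a string that is built with the memory and read for free. Put $\beta=\chi(a)/a\le\theta$.

\begin{theorem}\label{thm:lower}
For every integer $h\ge2$ there is a constant $K=K(d,h)$ such that the following holds for all large $n$ and all $0<\Lambda\le\log n$. There is a random $\chi$-smooth density $\mu$ such that, for keys and request drawn from $\mu$, every randomized rank structure with $S$ cells, a cache of at most $n2^{-\Lambda}$ bits, and error probability at most $\varepsilon$ makes at least
\[
\frac{(1-\varepsilon-4/h)\,T(\Lambda)}{1+\log K/\log(1/\beta)}-2
\]
probes in expectation. The error and the cost are averaged over $\mu$ as well. The memory and the cache may depend on $\mu$.
\end{theorem}
\begin{proof}
If $\beta=0$, then $T(\Lambda)\le1$ and the bound, read with $\log(1/\beta)=\infty$, is trivial. It is also trivial if $1-\varepsilon-4/h\le0$. Otherwise, we first relate $R$ to $T(\Lambda)$.

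By concavity and induction, $L_r\ge\chi^{(r)}(\Lambda)/K^{r+1}$. Since $L_{R+1}<a$, we get $\chi^{(R+1)}(\Lambda)<aK^{R+2}$. Also, $\chi(L)\le\beta L$ for $L\ge a$. Therefore,
\[
T(\Lambda)\le R+1+\Bigl\lceil\frac{(R+2)\log K}{\log(1/\beta)}\Bigr\rceil
\le(R+2)\Bigl(1+\frac{\log K}{\log(1/\beta)}\Bigr).
\]
So it suffices to show that the cost is at least $(1-\varepsilon-4/h)R$, and we may assume $R\ge1$.

Take $\mu$ from Section~\ref{sec:hard}. It is $\chi$-smooth by Lemma~\ref{lem:smooth}. The rank of $x$ equals $F(x)$ unless the atom of $x$ contains a key, which has probability at most $n/N=1/h$. The cache has at most $B_0$ bits. Thus, the structure is a $0$-scheme with error at most $\varepsilon+1/h$. We apply Lemma~\ref{lem:elim} $R$ times. Each application lowers the cost by at least $1-\varepsilon-4/h$, and the final cost is nonnegative. \qed
\end{proof}

We can now answer our question. Let $t^*$ be the optimal expected number of probes of an exact rank structure with $S$ cells, in the worst case over $\varphi$-smooth $\mu$ and $\psi$-smooth $\nu$.

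\begin{theorem}\label{thm:main}
We have $t^*=\Theta(1+T)$. If $\chi$ is fixed and $\chi(L)/L\to0$ as $L\to\infty$, then
\[
(1-o(1))\,T-2\le t^*\le T+O(1).
\]
\end{theorem}
\begin{proof}
The upper bounds are Theorem~\ref{thm:upper}. A $\chi$-smooth density is both $\varphi$-smooth and $\psi$-smooth, so Theorem~\ref{thm:lower} applies with $\varepsilon=0$ and $\Lambda=\log n$. For $h=8$ it gives $t^*\ge\Omega(T)-2$. Also, $t^*\ge1-o(1)$: on uniform data, an answer given without probes is correct with probability $o(1)$. This proves the first claim. If $\chi$ is sublinear, then $\beta\to0$. So for each fixed $h$ the denominator in Theorem~\ref{thm:lower} tends to $1$, and $h$ is arbitrary. \qed
\end{proof}

Table~\ref{tab:examples} lists some values. Note also that a linear modulus with $w=\Theta(\log n)$ and $S=n^{1+1/\log\log n}$ gives $t^*=\Theta(\log\log\log n)$. This matches the time obtained with this space in~\cite{BKS}.

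\begin{table}
\centering
\caption{The optimal number of probes for $w=\Theta(\log n)$ and $S=n\log^{O(1)}n$.}
\label{tab:examples}
\begin{tabular}{l@{\qquad}l}
\hline
$\chi(L)$ for large $L$ & $t^*$\\
\hline
$\beta L$, for a constant $0<\beta\le\theta$ & $\Theta(\log\log n/\log(1/\beta))$\\
$L/\log L$ & $(1+o(1))\log\log n/\log\log\log n$\\
$L^c$, for a constant $0<c<1$ & $(1+o(1))\log\log\log n/\log(1/c)$\\
$\log^{O(1)}L$ & $\Theta(1)$\\
\hline
\end{tabular}
\end{table}

\subsection{Consequences for Interpolation Search Trees}

In this subsection, $w=\Theta(\log n)$, and keys and requests come from the same density. \emph{Smooth} refers to the class of~\cite{MT} with a fixed $\alpha\in(\frac12,1)$ and a fixed $d>1$. \emph{Near-linear} means $n\log^{O(1)}n$. Hidden constants may now depend on $\alpha$.

Call a batched search \emph{key-wise} if it runs one search per request, and the probes and the answer of this search depend only on its request, the coins, and the cells it has read. A cell used by several searches is paid for once. The batched traversal of~\cite{AKM}, with interpolation search in the nodes, locates its keys in this way.

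\begin{corollary}\label{cor:ist}
Each of the following holds in the worst case over smooth densities.
\begin{enumerate}
\item A rank structure with near-linear space and error at most $1/3$ makes $\Omega(\log\log n)$ expected probes.
\item Suppose an exact dynamic sorted set, with no restriction on its space, inserts $n$ random keys into the empty set with a near-linear expected number of probes, in batches of any size. Then a subsequent predecessor query makes $\Omega(\log\log n)$ expected probes.
\item Let $m\le n^{1-c}$ for a constant $c>0$. An exact key-wise rank search with near-linear space reads $\Omega(m\log\log n)$ distinct cells in expectation on $m$ independent requests.
\end{enumerate}
\end{corollary}
\begin{proof}
For near-linear space, $a=O(\log\log n)$. So $T(\Lambda)=\Omega(\log\log n)$ whenever $\Lambda=\Omega(\log n)$. We use Theorem~\ref{thm:lower} with $h=12$, which gives the first claim at once.

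For the second, let $U$ bound the expected number of probes of the insertions. With probability at least $9/10$, they write at most $10U$ cells. We store these cells in a static dictionary, and give up if there are more. A second dictionary maps keys to ranks. This is a rank structure with near-linear space and error at most $1/10$. It simulates each probe of the predecessor query with $O(1)$ probes.

For the third, take the hard distribution for $\Lambda=\frac c2\log n$. Fix $\mu$, $Y$, and the coins, and let $p_i$ be the probability that one search reads cell $i$. The expected number of distinct cells read by the batch is
\[
W=\sum_i\bigl(1-(1-p_i)^m\bigr)\ge\frac12\sum_i\min\{1,mp_i\}.
\]
We may assume that $\E W\le m\log n$. At most $2W$ cells have $p_i\ge1/m$. So, with probability at least $9/10$, there are at most $20m\log n$ of them, and they fit with their addresses in a cache of $n^{1-c/2}$ bits. If there are more, we give up without probes. A single search now has error at most $1/10$ and cost at most $\E\sum_{p_i<1/m}p_i\le2\E W/m$. By Theorem~\ref{thm:lower}, this is $\Omega(\log\log n)$. \qed
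\end{proof}

The hard density depends on $n$, so these bounds concern guarantees that are uniform over the class, like that of the IST. The last statement describes what happens for a single density.

\begin{corollary}
On every fixed smooth density, the bucket tree makes $o(\log\log n)$ expected probes. However, for every exact near-linear-space rank structure and every function $\tau(n)=o(\log\log n)$, there is a fixed smooth density on which the expected cost exceeds $\tau(n)$ for infinitely many $n$.
\end{corollary}
\begin{proof}
The child $I$ of the root that contains $x$ has length at most $4w/n$. By Lebesgue differentiation, $\mu(I)/|I|$ has a finite limit for almost every $x$. So $I$ holds more than $w^2$ keys with probability $o(1)$. In that case, the proof of Theorem~\ref{thm:upper} bounds the remaining expected cost by $O(\log\log n)$. This gives the first claim.

For the second, take the disjoint nodes $J_k=[4^{-k},2\cdot4^{-k})$, $k\ge1$, and a rapidly growing sequence $n_k$. Inside $J_k$, use an independent copy of the construction for $n_k$ keys, with $\Lambda=\log n_k$ and $h=12$. All other nodes are plain. A path meets at most one copy, so the proofs of Lemmas~\ref{lem:sparse} and~\ref{lem:smooth} apply, and the resulting density $\mu$ is smooth.

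Now let $n=n_k$, fix the other copies, and condition on $x\in J_k$. We repeat Section~\ref{sec:elim} for the nodes inside $J_k$, also conditioning on the keys outside $J_k$ in Lemma~\ref{lem:need}. The only estimate that changes is $p$ in~\eqref{eq:tv}. It grows by a factor $4^k$, which is harmless if $n_k$ is large enough. Thus, a structure with conditional error at most $1/2$ has conditional cost more than $c_0\log\log n_k$, where $c_0>0$ does not depend on $k$.

Stop the given structure after $\lfloor c_0\log\log n_k\rfloor$ probes. It must then be unfinished with conditional probability more than $1/2$. Hence, with probability at least $1/3$ over $\mu$, this conditional probability is at least $1/4$. For such $\mu$ the cost is at least $4^{-k-1}c_0\log\log n_k$, which exceeds $\tau(n_k)$ if $n_k$ is large enough. By the reverse Fatou lemma, with probability at least $1/3$ this happens for infinitely many $k$. \qed
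\end{proof}

\section{Conclusion}
\label{sec:concl}

We determined the optimal cost of static rank search with independent keys and requests, as a function of their smoothness and of the space. The smoother operand decides the cost, and recursive bucketing attains it. In particular, the doubly-logarithmic search time of the IST cannot be improved in near-linear space on the classes with $\alpha>1/2$. Our bound on the total work of a batch covers only key-wise searches, and for a fixed linear modulus the exact leading constant remains open.

\begin{thebibliography}{99}

\bibitem{AKM} Aksenov, V., Kokorin, I., Martsenyuk, A.: Parallel-batched interpolation search tree. arXiv:2306.13785 (2023)

\bibitem{AM} Andersson, A., Mattsson, C.: Dynamic interpolation search in $o(\log\log n)$ time. In: ICALP, pp. 15--27 (1993)

\bibitem{BKS} Belazzougui, D., Kaporis, A.C., Spirakis, P.G.: Random input helps searching predecessors. arXiv:1104.4353 (2011)

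\bibitem{BPA} Brown, T., Prokopec, A., Alistarh, D.: Non-blocking interpolation search trees with doubly-logarithmic running time. In: PPoPP (2020)

\bibitem{CSH} Croquevielle, L.A., Sokolovskii, R., Heinis, T.: Lower bounds for the algorithmic complexity of learned indexes. arXiv:2601.06629 (2026)

\bibitem{Cunat} \v{C}un\'at, V.: Predecessor problem on smooth distributions. arXiv:1511.08598 (2015)

\bibitem{Ehrlich} Ehrlich, G.: Searching and sorting real numbers. J. Algorithms \textbf{2}(1), 1--12 (1981)

\bibitem{FKS} Fredman, M.L., Koml\'os, J., Szemer\'edi, E.: Storing a sparse table with $O(1)$ worst case access time. J. ACM \textbf{31}(3), 538--544 (1984)

\bibitem{FW} Fredman, M.L., Willard, D.E.: Surpassing the information theoretic bound with fusion trees. J. Comput. Syst. Sci. \textbf{47}(3), 424--436 (1993)

\bibitem{Hol} Holenstein, T.: Parallel repetition: simplification and the no-signaling case. Theory of Computing \textbf{5}, 141--172 (2009)

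\bibitem{Kahane} Kahane, J.-P.: Trois notes sur les ensembles parfaits lin\'eaires. Enseign. Math. \textbf{15}, 185--192 (1969)

\bibitem{Kap} Kaporis, A., Makris, C., Sioutas, S., Tsakalidis, A., Tsichlas, K., Zaroliagis, C.: Dynamic interpolation search revisited. In: ICALP, pp. 382--394 (2006)

\bibitem{MT} Mehlhorn, K., Tsakalidis, A.: Dynamic interpolation search. J. ACM \textbf{40}(3), 621--634 (1993)

\bibitem{PT06} P\u{a}tra\c{s}cu, M., Thorup, M.: Time-space trade-offs for predecessor search. In: STOC (2006). arXiv:cs/0603043

\bibitem{PT07} P\u{a}tra\c{s}cu, M., Thorup, M.: Randomization does not help searching predecessors. In: SODA (2007)

\bibitem{YY} Yao, A.C., Yao, F.F.: The complexity of searching an ordered random table. In: FOCS, pp. 173--177 (1976)

\end{thebibliography}
\end{document}
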